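# THE INVERSE MULTI OPTIMAL VALUE PROBLEM WITH RANDOM RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Several linear programs share an unknown cost vector, and only their optimal values are observed. Finding a cost vector that reproduces these values, the *inverse multi optimal value problem*, is NP-hard. We give an efficient algorithm for the case in which the variables of unknown cost are non-negative and otherwise appear only in constraints whose right-hand sides are random, with known smooth densities. Suppose that the true cost vector is an integer point of a given box. From polynomially many observations we compute, in polynomial time and with high probability, a cost vector that reproduces all but an $\varepsilon$-fraction of the values exactly. It agrees with the true vector on every variable used in more than an $\varepsilon$-fraction of the programs. The bounds are polynomial in the encoding length, in $1/\varepsilon$, and in a parameter comparing the size of the optimal solutions with that of the randomness. The densities need not be known if the cost vector is drawn independently from a distribution that can be sampled. For Gaussian perturbations of known right-hand sides we also fit unknown separable convex costs to noisy optimal values, in time polynomial in the magnitude of the data and the inverse accuracy.

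**KEYWORDS.** Inverse optimization, Complexity, Linear programming, Smoothed analysis, Optimal transport.

## 1. INTRODUCTION

In inverse optimization, the data of a model are inferred from information about its optimum. When optimal solutions are available, the inference of linear costs is a convex problem. Ahuja and Orlin [2] treat a single instance, and Bärmann, Pokutta and Schneider [5] treat a sequence of instances. Often, however, only the total cost of an optimal plan is disclosed.

Ahmed and Guan [1] studied the problem of choosing a cost vector from a convex set so that one linear program has a prescribed optimal value. They proved it NP-hard. Using the monotonicity of the value function, they also showed that it reduces to convex programming when the set has a least element. Their motivating application, bandwidth pricing [18], requires many optimal values to be matched at once. They named this the inverse *multi* optimal value problem and offered their work as a first step towards it.

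With many targets the problem is hard even when the costs are only required to be non-negative. Fekete *et al.* [11] proved this for shortest paths. Polynomial algorithms are known for special patterns of source-sink pairs [8, 11], and for a variant in which the optimal solution is prescribed as well [16]. The same non-convexity arises in other fields. Cuturi and Avis [9] fit the ground cost of a transportation problem to data by local optimization. By duality, the problem also includes the reconstruction of a polytope with known facet normals from its support function. Dostert and Jochemko [10] showed that this is a convex quadratic program if a simplicial normal fan is given, that is, if the optimal bases are known. Soh and Chandrasekaran [19] fit support functions by alternating minimization, and for general convex bodies the optimal rate deteriorates with the dimension [15]. Bahmani and Romberg [4] solve random convex equations by a convex program, which requires an anchor vector correlated with the solution.

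In this paper we study the problem with random right-hand sides. The constraint matrices may differ from one observation to the next, and each program is observed once. We need neither an initial estimate nor any information on the optimal bases. We assume throughout that the targets come from a true cost vector. Our results are as follows.

* For integer costs in a box and known densities, all but an $\varepsilon$-fraction of polynomially many targets can be matched exactly, and every frequently used cost coefficient is recovered exactly (Theorem 5.1). The work is polynomial in the encoding length, in $1/\varepsilon$, and in a parameter $\Lambda$. This parameter is polynomially bounded for standard-form programs with non-negative or totally unimodular matrices, under Gaussian perturbations of inverse-polynomial relative size.
* If the cost vector is drawn independently from a distribution that we can sample, the densities need not be known (Theorem 5.2). The algorithm then sees only the perturbed programs, as in smoothed analysis [20].
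* Noisy values can be handled under moment bounds (Theorem 6.1). For Gaussian perturbations of known right-hand sides, and bounded solutions and multipliers, unknown separable convex costs can be fitted as well (Theorem 6.2). These include unknown capacities.

To our knowledge, no polynomial algorithm was previously known even for the transportation problem with uniformly random marginals. Our results do not cover pure shortest path data, whose right-hand sides have no density.

The main idea is a comparison. If variable $i$ is used under a trial cost $q$, then adding its column to the right-hand side raises the trial value at the rate $q_i$. It raises the true value at a rate of at most $c_i^\star$. So the gap between the true and trial values can grow in this direction only if $q_i<c_i^\star$. On the other hand, a positive gap must grow along some column in use. No derivative is observed, but an average derivative can be estimated by integration by parts, a device due to Stein [21] and Stoker [22]. The data therefore identify a coefficient that is too low.

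## 2. PROBLEM STATEMENT, NOTATION, AND ASSUMPTIONS

For $j=1,\dots,k$, consider the value function

$$Q_j(b;c):=\min_{x,y}\{c^Tx+d_j^Ty\mid A_jx+D_jy=b,\ x\ge0,\ y\in Y_j\},\tag{1}$$

where $x\in\mathbb R^n$, $b\in\mathbb R^m$, and $Y_j$ is a polyhedron in a non-negative orthant. Only $c$ is unknown. When $y$ is absent, (1) is in *standard form*. We observe right-hand sides $b_j$ and targets $z_j=Q_j(b_j;c^\star)$. A vector $c$ *matches* target $j$ if $Q_j(b_j;c)=z_j$.

Let $a_{ji}$ be column $i$ of $A_j$, and let $K_j$ be the polyhedron of right-hand sides for which (1) is feasible. We write $e$ for the vector of ones, $e_i$ for a unit vector, and $\|\cdot\|$ for the Euclidean norm. The parameters $\varepsilon$ and $\beta$ lie in $(0,1/2]$. We use the following assumptions.

(A1) The vector $c^\star$ lies in a given box $C=\{c\mid c^L\le c\le c^U\}$ with integer corners and sides at most $U$, where $U\ge1$. Moreover, $Q_j(b;c^L)>-\infty$ for all $j$ and $b$.

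(A2) The $b_j$ are independent and have finite means. Each has a density $p_j$ that is positive and continuously differentiable on the interior of $K_j$.

On $K_j\times C$ the function $Q_j$ is finite, convex and piecewise affine in $b$, and non-decreasing in $c$. For $q\in C$, let $x_j(q)$ be the $x$-part of the lexicographically smallest optimal solution of (1) at $(b_j,q)$. Define the *score* $s_j:=-\nabla\ln p_j(b_j)$, and put

$$r_j(q):=Q_j(b_j;c^\star)-Q_j(b_j;q),\qquad T_{ji}(q):=x_{ji}(q)\,a_{ji}^Ts_j-\mathbf 1\{x_{ji}(q)>0\}.$$

If $b_j\notin K_j$, every cost vector matches target $j$, and we set $x_j,s_j,r_j,T_{ji}$ to zero.

(A3) For a given $\Lambda\ge2$, we have $\mathbb E\exp(|T_{ji}(q)|/\Lambda)\le2$ for all $j$, $i$ and $q\in C$.

(A4) For a given $\ell$, the box and the fixed data of each program are rational with encoding length at most $\ell$. Moreover, $\sup_{K_j}p_j$, $\mathbb E\|b_j\|$ and $\mathbb E\|s_j\|$ are at most $2^\ell$.

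The next proposition explains the size of $\Lambda$.

**Proposition 2.1.** *Let $b_j=\bar b_j+\sigma g_j$ with $g_j$ standard Gaussian and $\|\bar b_j\|\le\rho\sigma$. If $\|a_{ji}\|x_{ji}(q)\le\kappa\|b_j\|$ always holds, then (A3) holds with $\Lambda=8m(1+\kappa)(1+\rho)$. In standard form one may take $\kappa=1$ if $A_j\ge0$, and $\kappa=m$ if $A_j$ is totally unimodular.*

*Proof.* Here $s_j=g_j/\sigma$ on $K_j$, so
$$|T_{ji}|\le1+\kappa(\rho+\|g_j\|)\|g_j\|\le(1+\kappa)(1+\rho)(1+\|g_j\|^2).$$
Also $\mathbb E\exp\big((1+\|g_j\|^2)/(8m)\big)=\exp(1/(8m))\,(1-1/(4m))^{-m/2}\le2$. If $A_j\ge0$, then $0\le a_{ji}x_{ji}\le b_j$. If $A_j$ is totally unimodular, then $\|a_{ji}\|\le\sqrt m$, and every vertex satisfies $x_{ji}\le\|b_j\|_1\le\sqrt m\|b_j\|$. □

Since the observations are real numbers, we measure time by counting elementary real operations, random draws, and solutions of linear programs of polynomial size. A remark after Theorem 5.1 treats the bit model.

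We use Bernstein's inequality in the following form [7, Corollary 2.11]. If $W_1,\dots,W_k$ are independent and $\sum_j\mathbb E|W_j|^p\le\frac12p!\,vt^{p-2}$ for all integers $p\ge2$, then

$$\mathbb P\Big(\Big|\sum_j(W_j-\mathbb EW_j)\Big|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2(v+t\lambda)}\Big).\tag{2}$$

## 3. COMPLEXITY

Our model keeps $x$ out of constraints with fixed right-hand sides, apart from $x\ge0$, and it takes $C$ to be a box. Neither restriction can simply be dropped. The algorithms in this section work in the bit model.

**Theorem 3.1.** *Suppose that the right-hand sides are Gaussian with known parameters, and that the targets come from an admissible integer cost vector. Unless NP = RP, no randomized algorithm, with time and number of observations polynomial in the input size and $1/\varepsilon$, finds with probability $2/3$ an admissible vector matching all but $\varepsilon k$ targets in either of these cases:*

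(i) *the program is $\min\{c^Tx\mid e^Tx=b,\ 0\le x\le u\}$ with $u$ fixed, and the admissible set is a box;*

(ii) *the program is in standard form with a non-negative matrix, and the admissible set is an arbitrary polytope.*

*Proof.* (i) We reduce from 3-PARTITION, which is strongly NP-complete [13]. Let $u_1,\dots,u_{3p}$ be integers strictly between $B/4$ and $B/2$ with sum $pB$, and take the box $[1,p]^{3p}$. Let $h$ be the continuous function with $h(0)=0$ and slope $t$ on $[(t-1)B,tB]$ for $t=1,\dots,p$. If a partition exists, assigning cost $t$ to its $t$-th group gives the value function $h$.

Draw $b_j$ from $N(0,(pB)^2)$, set $z_j=h(b_j)$ for the feasible draws, and take $\varepsilon=1/(10pB)$. Each unit interval in $[0,pB]$ has probability at least $2\varepsilon$. For polynomially large $k$, with high probability each interval between consecutive integers contains more than $\varepsilon k+1$ draws. The value function of a successful output is affine on each such interval and agrees with $h$ at two of its points. Hence it equals $h$, and its level sets of equal cost form a partition.

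(ii) We adapt the reduction of [1, Lemma 3.1]. To decide whether $Bc\le d$ has a binary solution, take the program $\min\{c^Tx+c'^Tx'\mid x+x'=b,\ x,x'\ge0\}$. Let the admissible set be given by $c+c'=e$, $0\le c\le e$ and $Bc\le d$. Draw $b_j$ from $N(2ne,I)$, set all feasible targets to zero, and take $\varepsilon=1/4$. A binary solution matches every target. With high probability more than $k/4$ draws are strictly positive. Matching one of them gives $\sum_ib_{ji}\min\{c_i,1-c_i\}=0$, so $c$ is binary. □

## 4. STRUCTURAL RESULTS

In this section we fix one program and a trial vector $q\in C$, and drop the index $j$. We write $(x(b),y(b))$ for the lexicographically smallest optimal solution under $q$.

**Lemma 4.1.** *If $a_i=0$, then $x_i(b)=0$ for all $b\in K$. Otherwise, on each line parallel to $a_i$, the set where $x_i>0$ is empty or is a half-line $\{b_0+ta_i\mid t>0\}$. On this half-line $x_i=t$, and $Q(\cdot\,;q)$ is affine in $t$ with slope $q_i$.*

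*Proof.* Let $x_i(b)>0$ and $t>-x_i(b)$. The point $(x(b)+te_i,y(b))$ is feasible for $b+ta_i$, and its cone of feasible directions is the same as that of $(x(b),y(b))$. A point is the lexicographically smallest optimal solution exactly when no feasible direction lexicographically decreases the vector (objective, $x$, $y$). Hence
$$x(b+ta_i)=x(b)+te_i,\qquad y(b+ta_i)=y(b).$$
This is impossible if $a_i=0$. Otherwise it gives the claim with $b_0=b-x_i(b)a_i$. □

The following comparison is the basis of our algorithm.

**Proposition 4.1.** *Assume (A1)–(A3). Let $\psi:\mathbb R\to\mathbb R$ be non-decreasing, Lipschitz, and continuously differentiable except at finitely many points, where we put $\psi'=0$. Suppose that $\mathbb E|\psi(r)T_i|<\infty$ for all $i$. Then*

(i) *$\mathbb E[\psi(r)T_i]\le0$ whenever $c_i^\star\le q_i$;*

(ii) *$\sum_i\mathbb E[\psi(r)T_i]\ge\mathbb E[r\psi'(r)]$.*

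*Proof.* We may assume that $K$ has an interior point. The gradient $\pi(b):=\nabla_bQ(b;c^\star)$ exists almost everywhere on $K$ and takes finitely many values. We first show that

$$\mathbb E[\psi(r)T_i]=\mathbb E\big[\psi'(r)\,x_i\,(a_i^T\pi-q_i)\big].\tag{3}$$

Both integrands vanish where $x_i=0$, so it suffices to integrate over the half-lines of Lemma 4.1. Such a half-line lies in the interior of $K$ unless it is contained in a facet. The facets form a null set. On any other half-line define
$$\Phi(t):=t\,\psi\big(r(b_0+ta_i)\big)\,p(b_0+ta_i),\qquad t>0.$$
This function is locally Lipschitz. For almost every half-line, Lemma 4.1 gives
$$\Phi'(t)=p\cdot\big[\psi'(r)\,x_i\,(a_i^T\pi-q_i)-\psi(r)T_i\big]\quad\text{for almost all }t.$$

The functions $x$ and $r$ grow at most linearly in $b$, and $b$ has a finite mean. By Fubini's theorem, $\Phi'(t)$ and $\Phi(t)/t$ are therefore integrable on $(0,\infty)$ for almost every half-line. The first fact shows that $\Phi$ has limits at $0$ and $\infty$. The second forces both limits to be zero. Thus $\int_0^\infty\Phi'=0$, which proves (3).

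Increasing variable $i$ by $t\ge0$ shows that $Q(b+ta_i;c^\star)\le Q(b;c^\star)+tc_i^\star$. Hence $a_i^T\pi\le c_i^\star$, and (i) follows from (3).

For (ii), the point $(0,y)$ is feasible for the right-hand side $b-Ax$. Therefore $Q(b-Ax;c^\star)\le d^Ty=Q(b;q)-q^Tx$. By convexity,
$$\pi^TAx\ \ge\ Q(b;c^\star)-Q(b-Ax;c^\star)\ \ge\ r+q^Tx.$$
So $\sum_ix_i(a_i^T\pi-q_i)\ge r$. Summing (3) over $i$ gives (ii). □

The right side of (3) involves the unobserved dual solution. The left side can be estimated from the optimal values, the scores, and solutions of the trial programs.

## 5. CONDITIONS FOR POLYNOMIAL SOLVABILITY

### The search

A *test* receives an integer vector $q\in C$ and either accepts it or returns an index $i$. We call a returned index a *mistake* if $c_i^\star\le q_i$. Algorithm 1 seeks an accepted vector that lies below $c^\star$. It runs a doubling search [6] in every coordinate. An acceptance gives no upper bound on $c^\star$, so the usual analysis of bisection does not apply.

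**Algorithm 1** Search from below

1. Set $\hat c\leftarrow c^L$, $w\leftarrow e$ and $\mathcal A\leftarrow\emptyset$.
2. If some $q\in\mathcal A$ satisfies $q\le\hat c$, return $\hat c$.
3. Apply the test to $q:=\min\{\hat c+w-e,\ c^U\}$, where the minimum is componentwise.
4. If $q$ is accepted, add it to $\mathcal A$ and set $w_i\leftarrow\max\{1,w_i/2\}$ for all $i$.
5. If index $i$ is returned, set $\hat c_i\leftarrow\hat c_i+w_i$ and then $w_i\leftarrow2w_i$.
6. Go to Step 2.

**Lemma 5.1.** *Suppose that $c^\star$ is integer and the test makes no mistake. Then Algorithm 1 stops after $O(n^2\log(U+1))$ tests, and $q\le\hat c\le c^\star$ for some accepted $q$.*

*Proof.* If $i$ is returned, then $q_i<c_i^\star\le c_i^U$. Hence $q_i=\hat c_i+w_i-1$ and $c_i^\star\ge\hat c_i+w_i$. So $\hat c\le c^\star$ throughout.

Fix a visit to Step 2 at which the algorithm does not stop, and let $\bar c$ be the value of $\hat c$ at that visit. Up to that time consider
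$$\Psi_i:=w_i+\bar c_i-\hat c_i\ \ge\ w_i\ \ge\ 1.$$
Initially $\Psi_i\le U+1$. Step 5 leaves every $\Psi_i$ unchanged, and Step 4 increases none of them.

Every $q$ accepted so far has an index with $q_i>\bar c_i$. When this $q$ was tested we had $w_i\ge\bar c_i-\hat c_i+2$, so $w_i\ge2$ and $w_i>\Psi_i/2$. Its acceptance therefore multiplied $\Psi_i$ by at most $3/4$. Hence there have been at most $n\log_{4/3}(U+1)$ acceptances.

The sum $\sum_i\log_2w_i$ starts at zero and never exceeds $n\log_2(U+1)$. It rises by one in Step 5 and falls by at most $n$ in Step 4. This bounds the number of remaining tests. □

### The test

We apply Proposition 4.1 with a logarithm, so that gaps of all magnitudes count equally. The next lemma bounds the range of magnitudes.

**Lemma 5.2.** *Assume (A1), (A2) and (A4). There are numbers $0<\delta<Z$, computable from $\ell$ and $\varepsilon$, with*
$$1\le L:=\ln(Z/\delta)\le(2\ell)^{O(1)}\ln(2/\varepsilon),$$
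*such that $\mathbb P(0<r_j(q)\le\delta\text{ or }r_j(q)\ge Z)\le\varepsilon/4$ for all $j$ and all integer $c^\star,q\in C$.*

*Proof.* A vertex of (1) is determined by its active constraints. Hence, at each $b\in K_j$, the gap $r_j(q)$ equals one of at most $4^\ell$ affine functions $v^Tb+v_0$. By Cramer's rule, $\|v\|$ and $|v_0|$ lie in $\{0\}\cup[1/H,H]$, where $\ln H=(2\ell)^{O(1)}$.

Put $\rho=2^{\ell+3}/\varepsilon$, so that $\mathbb P(\|b_j\|>\rho)\le\varepsilon/8$. If $\|b_j\|\le\rho$, then $r_j(q)<Z:=2H(1+\rho)$. Take $\delta<1/H$, so that no function with $v=0$ has its value in $(0,\delta]$. For $v\ne0$,
$$\mathbb P\big(b_j\in K_j,\ \|b_j\|\le\rho,\ 0<v^Tb_j+v_0\le\delta\big)\le2^\ell(2\rho)^{m-1}H\delta.$$
It remains to choose $\delta$ so that $4^\ell$ times this bound is $\varepsilon/8$. □

Let $\psi(r)=\ln(r/\delta)/L$ on $[\delta,Z]$, with $\psi=0$ below $\delta$ and $\psi=1$ above $Z$. For a trial vector $q$, let $\nu$ be the fraction of the programs with $r_j(q)>0$, and put

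$$S_i:=\frac1k\sum_j\psi(r_j(q))\,T_{ji}(q),\qquad\bar S:=\frac1n\sum_iS_i,\qquad\eta:=\frac1{16nL}.$$

**The test** accepts $q$ if $\nu\le\varepsilon$. Otherwise it returns an index that maximizes $S_i$.

For a sufficiently large absolute constant $\alpha$, we require

$$k\ \ge\ (2\ell)^\alpha\,\Lambda^2\,\varepsilon^{-1}\ln^4(2/\varepsilon)\,\ln(2/\beta).\tag{4}$$

**Lemma 5.3.** *Assume (A1)–(A4) and (4). With probability at least $1-\beta$, the following hold for all integer $c^\star,q\in C$:*

(i) *if $\nu\le\varepsilon$, then $\mathbb E\nu\le2\varepsilon$;*

(ii) *if $\nu>\varepsilon$ and $c_i^\star\le q_i$, then $\bar S-S_i\ge2\varepsilon\eta$.*

*Proof.* Fix $c^\star$ and $q$. Put $\varphi=\max\{\mathbb E\nu,\varepsilon\}$ and $t=2\Lambda\ln(2/\varepsilon)\ge2\Lambda$. Let $W_j$ be the $j$-th summand of $k\nu$ or of some $kS_i$. Then $|W_j|\le X_j\mathbf 1\{r_j>0\}$, where $X_j=1$ or $X_j=|T_{ji}|$. In both cases $\mathbb E\exp(X_j/\Lambda)\le2$.

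Using $X^p\le p!(2\Lambda)^p\exp(X/(2\Lambda))$, we obtain
$$\mathbb E[X_j^p\mathbf 1\{X_j>t\}]\le p!(2\Lambda)^p\exp(-t/(2\Lambda))\,\mathbb E\exp(X_j/\Lambda)\le\varepsilon\,p!\,t^p.$$
Hence $\sum_j\mathbb E|W_j|^p\le k\varphi t^p+k\varepsilon p!t^p\le2k\varphi\,p!\,t^p$. Apply (2) with $v=4k\varphi t^2$. The average of the $W_j$ deviates from its mean by more than $\varphi\eta$ with probability at most $2\exp(-k\varepsilon\eta^2/(10t^2))$. There are at most $(n+1)(U+1)^{2n}$ such averages. By (4), with probability $1-\beta$ none of them deviates by more than its $\varphi\eta$.

Consider this event. Since $\eta\le1/16$, claim (i) follows. If $\nu>\varepsilon$, then $\mathbb E\nu\ge\varphi/2$. We have $r\psi'(r)=1/L$ on $(\delta,Z)$ and zero elsewhere. So Proposition 4.1(ii) and Lemma 5.2 give
$$\mathbb E\bar S\ge\frac{\varphi/2-\varepsilon/4}{nL}\ge4\varphi\eta,$$
and therefore $\bar S\ge3\varphi\eta$. If $c_i^\star\le q_i$, Proposition 4.1(i) gives $S_i\le\varphi\eta$. This proves (ii). □

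**Theorem 5.1.** *Assume (A1)–(A4) and (4), and let the scores be given. With probability at least $1-\beta$, the following holds for every integer $c^\star\in C$. Algorithm 1 solves $O(kn^2\log(U+1))$ lexicographic linear programs of the form (1), and returns an integer vector $\hat c\in C$ with $\hat c\le c^\star$ such that*

(i) *$\hat c$ matches all but at most $\varepsilon k$ targets;*

(ii) *$\hat c_i=c_i^\star$ for every variable $i$ that is positive in some optimal solution, under $c^\star$, of more than $\varepsilon k$ of the programs;*

(iii) *for a uniformly random $j$ and a fresh $b$ drawn from $p_j$, we have $Q_j(b;\hat c)=Q_j(b;c^\star)$ with probability at least $1-2\varepsilon$.*

*Proof.* Consider the event of Lemma 5.3. A maximizing index satisfies $S_i\ge\bar S$, so the test makes no mistake. Each test solves $k$ programs. By Lemma 5.1 there is an accepted $q$ with $q\le\hat c\le c^\star$. Monotonicity gives
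$$Q_j(b;q)\le Q_j(b;\hat c)\le Q_j(b;c^\star)\quad\text{for all }j\text{ and }b.$$
Thus $\hat c$ gives the true value wherever the gap of $q$ is not positive. This proves (i), and with Lemma 5.3(i) it proves (iii).

For (ii), some matched program has an optimal solution $(x,y)$ under $c^\star$ with $x_i>0$. Then $z_j=Q_j(b_j;\hat c)\le z_j-(c^\star-\hat c)^Tx$, which forces $\hat c_i=c_i^\star$. □

*Remark.* Polynomially many digits of $b_j$, $s_j$ and $z_j$ suffice. Apply the estimate of Lemma 5.2, with a union bound, to all gaps and to all coordinates and slacks of basic solutions. Except with a further probability $\beta$, the observations are at most exponentially large. Moreover, each of these affine functions is either identically zero or, at $b_j$, at least $2^{-P}$ in absolute value, with $P$ polynomial in $\ell$ and $\ln(k/\beta)$. Rounded data then determine the optimal bases and the signs of the gaps. They also determine each $S_i$ to within $\varepsilon\eta/2$, which Lemma 5.3(ii) tolerates. So the algorithm is polynomial in the bit model too.

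The least-element idea of [1] extends the theorem beyond boxes.

**Corollary 5.1.** *In Theorem 5.1, suppose that $c^\star$ lies in a given polytope $C'\subseteq C$ that is closed under componentwise minima. Then one further linear program yields a vector in $C'$ satisfying (i)–(iii).*

*Proof.* Let $c'$ minimize $e^Tc$ over $\{c\in C'\mid c\ge\hat c\}$. The vector $\min\{c',c^\star\}$ is also feasible, so $\hat c\le c'\le c^\star$. The claims follow by monotonicity. □

### Unknown densities

The test depends on the densities only through the scores, and $S_i$ is affine in them. If the cost vector is random, substitutes for the scores can be found by simulation.

**Theorem 5.2.** *Assume (A1)–(A4) and (4). Let $c^\star$ be drawn, independently of the $b_j$, from a distribution on the integer points of $C$ that can be sampled in polynomial time. Without knowledge of the densities or scores, one can compute a vector satisfying the conclusions (i)–(iii) of Theorem 5.1 with probability at least $1-4\beta$. The time is polynomial in $k$, $\ell$ and $1/\beta$.*

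*Proof.* Let $s^\star\in\mathbb R^{km}$ collect the true scores. By Markov's inequality, $\sum_j(\|b_j\|+\|s_j\|)\le M:=2^{\ell+1}k/\beta$ with probability at least $1-\beta$. Fix right-hand sides for which this bound and Lemma 5.3 hold.

Given a candidate $s\in\mathbb R^{km}$, draw a cost vector $\tilde c$ and compute its targets. Run Algorithm 1 on them with $s$ in place of $s^\star$. Since $\tilde c$ is known, we can detect the first mistake. Suppose it occurs at index $i$, and regard $F:=\bar S-S_i$ as an affine function of the scores. Then $F(s)\le0$, because $i$ was a maximizing index. On the other hand, $F(s^\star)\ge2\varepsilon\eta$ by Lemma 5.3(ii).

By Cramer's rule $\|\nabla F\|\le G$, for a known $G\ge1$ with $\ln G\le(2\ell)^{O(1)}+\ln M$. Hence $F>0$ on the ball of radius $\varepsilon\eta/G$ about $s^\star$. Each mistake thus gives a hyperplane that separates $s$ from this ball.

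Run the central-cut ellipsoid method from the ball of radius $M+1$, with its centers as candidates. In dimension $d$, each cut multiplies the volume by at most $\exp(-1/(2(d+1)))$ [14]. So the number of cuts is at most a known polynomial $N$.

We stop, as in [3], at the first center that makes no mistake in $\lceil\beta^{-1}\ln((N+1)/\beta)\rceil$ fresh simulations. With probability at least $1-\beta$, this center makes a mistake on a random cost vector with probability at most $\beta$. We then use it on the real targets. Since $c^\star$ is independent of everything used so far, this run has no mistake with probability at least $1-\beta$. Acceptance does not involve the scores, so the proof of Theorem 5.1 applies. All runs are cut off at their stated bounds. The four exceptional events have total probability at most $4\beta$. □

## 6. SOLVING THE NOISY CASE

In this section the observed values contain errors $\xi_j$. We assume that the pairs $(b_j,\xi_j)$ are independent and that $\mathbb E[\xi_j\mid b_j]=0$.

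### Linear costs

**Theorem 6.1.** *Assume (A1)–(A3), let the scores be given, and let $z_j=Q_j(b_j;c^\star)+\xi_j$ with $c^\star\in C$ real. Let $V\ge1$ be a given number with $\mathbb E(r_j(q)+\xi_j)^4\le V^4$ and $\mathbb E\|x_j(q)\|_1\le V$ for all $j$ and $q\in C$. Suppose that $k$ exceeds a sufficiently large constant times*
$$n^2V^2\Lambda^2\varepsilon^{-2}\big(n\ln(2UV/\varepsilon)+\ln(1/\beta)\big).$$
*Then a polynomial-time algorithm returns, with probability at least $1-\beta$, a vector $\hat c\in C$ with $\hat c\le c^\star$ and*
$$0\ \le\ \frac1k\sum_j(c^\star-\hat c)^T\mathbb Ex_j(c^\star)\ \le\ \frac1k\sum_j\mathbb E|r_j(\hat c)|\ \le\ \varepsilon.$$
*The expectations are over fresh right-hand sides, with $\hat c$ fixed.*

*Proof.* Put $\theta=\varepsilon/(4n)$ and $\gamma=1/\lceil2V/\varepsilon\rceil$. For $q\in C\cap\gamma\mathbb Z^n$ let $W_{ji}=(r_j(q)+\xi_j)T_{ji}(q)$, which is observable, and let $\mu_i=k^{-1}\sum_j\mathbb EW_{ji}$. Since $\mathbb ET_{ji}^4\le48\Lambda^4$, we have $\mathbb EW_{ji}^2\le v:=7V^2\Lambda^2$. Proposition 4.1 with $\psi(r)=r$ shows that $\mu_i>0$ implies $c_i^\star>q_i$, and that $\sum_i\mu_i\ge k^{-1}\sum_j\mathbb Er_j(q)$.

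Let $S_i$ be the average of the $W_{ji}$ after truncation to $[-2v/\theta,2v/\theta]$. Truncation changes the mean by at most $\theta/2$. By (2), $|S_i-\mu_i|>\theta$ has probability at most $2\exp(-k\theta^2/(16v))$. So with probability $1-\beta$ we have $|S_i-\mu_i|\le\theta$ for all $i$ and all grid points.

Accept $q$ if $\max_iS_i\le\theta$, and otherwise return a maximizing index. This test makes no mistake, and an accepted $q$ has mean gap at most $2n\theta=\varepsilon/2$. Apply Lemma 5.1 on the grid, with $c^\star$ rounded up. It yields a vector $c'\in C$ with $c'\le c^\star+\gamma e$ that dominates an accepted vector.

Put $\hat c=\max\{c'-\gamma e,c^L\}\le c^\star$. Then $0\le r_j(\hat c)\le r_j(c')+\gamma\|x_j(\hat c)\|_1$, which gives the upper bound. The middle inequality follows by evaluating an optimal solution for $c^\star$ at the cost $\hat c$. □

### Separable convex costs

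We now let the cost of each variable be an unknown closed convex function $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$. Its domain may encode an unknown capacity. Define

$$Q_j(b;f):=\min_x\Big\{\sum_if_i(x_i)+R\|b-A_jx\|_1\Big\}=\max_{\pi\in\Pi}\Big\{b^T\pi-\sum_if_i^*(a_{ji}^T\pi)\Big\},\tag{5}$$

where $\Pi=[-R,R]^m$ and $f_i^*$ is the convex conjugate. If the program with the constraint $A_jx=b$ has an optimal multiplier in $\Pi$, then (5) is its optimal value. In place of (A1)–(A4) we assume the following.

(A5) We have $b_j=\bar b_j+\sigma g_j$ with $g_j$ standard Gaussian and with $\bar b_j$ and $\sigma$ known. The integer $R\ge2$ bounds $m$, $n$, $\sigma$, $1/\sigma$, $\|\bar b_j\|$, $\|a_{ji}\|_1$ and $\mathbb E[\xi_j^2\mid b_j]$. Each $f_i$ has $f_i(0)=0$, $f_i\ge-R$, and domain contained in $[-R,R]$.

**Theorem 6.2.** *Assume (A5), and let $z_j=Q_j(b_j;f)+\xi_j$. There is an absolute constant $\alpha'$ such that, if $k\ge(R/\varepsilon)^{\alpha'}$, a randomized polynomial-time algorithm returns convex piecewise linear functions $\hat f_i$ with*
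$$\mathbb E\ \frac1k\sum_j\big(Q_j(b_j;\hat f)-Q_j(b_j;f)\big)^2\le\varepsilon.$$

The output need not have prescribed capacities, so this does not conflict with Theorem 3.1(i). The proof uses a one-point gradient estimate [12], a splitting of Gaussian noise [17], and an online update in the style of [5]. We linearize the update at the *trial* dual solution. This makes it affine in the unobserved true dual solution, so that an unbiased estimate of the latter suffices.

*Proof. Parametrization.* Let $\omega\in(0,1)$ be chosen later. Take a uniform grid on $[-R^2,R^2]$ that contains $0$ and has spacing $1/\lceil nR/\omega\rceil$. Each $f_i^*$ is non-negative, convex and $R$-Lipschitz, with $f_i^*(0)\le R$. Its piecewise linear interpolant is therefore a combination, with coefficients in $[0,R]$, of the functions $1$, $(t-t_0)_+$ and $(t_0-t)_+$, where $t_0$ ranges over the grid.

Substituting $t=a_{ji}^T\pi$ for every $i$ gives a vector $\phi(\pi)$ of $N$ known convex functions. We suppress its dependence on $j$. There is a $\theta^\star\in[0,R]^N$, independent of $j$, such that on $\Pi$

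$$0\le\theta^{\star T}\phi(\pi)-\sum_if_i^*(a_{ji}^T\pi)\le\omega,\qquad\theta^{\star T}\phi(\pi)\le2R^4.\tag{6}$$

Every $\theta\in[0,R]^N$ defines convex piecewise linear costs by conjugation. Their value function is $Q_j(b;\theta)=\max_{\pi\in\Pi}\{b^T\pi-\theta^T\phi(\pi)\}$. Put $\tau=\omega/(2Rm)$, so that $\tau<\sigma$.

**Algorithm 2** Fitting convex costs

Start with $\theta=0$ and perform $H$ rounds of the following steps. Return the value that $\theta$ had at the start of a uniformly random round.

1. Choose an unused index $j$ uniformly, and draw a standard Gaussian vector $g'$. Put $u=(\tau/\sigma)g_j+(1-\tau^2/\sigma^2)^{1/2}g'$ and $\tilde b=b_j-\tau u$.
2. By linear programming, find a maximizer $\pi'$ for $Q_j(\tilde b;\theta)$ and subgradients $\zeta_h\in\partial\phi_h(\pi')$ such that $(\tilde b-\sum_h\theta_h\zeta_h)^T(\pi-\pi')\le0$ for all $\pi\in\Pi$.
3. Put $M=2R\|\tilde b\|_1+2R^4$ and, for $h=1,\dots,N$,
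$$G_h=M\,\zeta_h^T(z_ju/\tau-\pi')+\big(z_j-Q_j(\tilde b;\theta)\big)\phi_h(\pi').$$
4. Replace $\theta$ by the projection of $\theta-\lambda G$ onto $[0,R]^N$.

*One round.* The vectors $u$ and $\tilde b$ are jointly Gaussian and uncorrelated. Condition on the past, on $j$ and on $\tilde b$. Then $u$ is standard Gaussian, and Gaussian integration by parts gives
$$\bar\pi:=\mathbb E[z_ju/\tau]=\mathbb E\,\nabla_bQ_j(\tilde b+\tau u;f)\in\Pi.$$
The gradient is a maximizer in (5) at $\tilde b+\tau u$, so it is within $2R\tau\|u\|_1$ of optimal at $\tilde b$. By concavity, $\bar\pi$ is within $\omega$ of optimal at $\tilde b$. With (6), this gives
$$\tilde b^T\bar\pi-\theta^{\star T}\phi(\bar\pi)\ge Q_j(\tilde b;f)-2\omega.$$

Let $\Delta:=Q_j(\tilde b;f)-\tilde b^T\pi'+\theta^{\star T}\phi(\pi')$. By (5) and (6), $0\le\Delta\le M$. Put $v_h=\zeta_h^T(\bar\pi-\pi')$. Step 2 gives $\theta^Tv\ge\tilde b^T(\bar\pi-\pi')$, and convexity gives $v\le\phi(\bar\pi)-\phi(\pi')$. Since $\theta^\star\ge0$, we obtain

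$$(\theta-\theta^\star)^Tv\ge\Delta-2\omega.\tag{7}$$

Next let $\bar r:=\mathbb Ez_j-Q_j(\tilde b;\theta)$, with the same conditioning. The number $\omega':=\mathbb Ez_j-Q_j(\tilde b;f)$ satisfies $|\omega'|\le\omega$, and $(\theta-\theta^\star)^T\phi(\pi')=\bar r-\Delta-\omega'$. Hence

$$\bar r\,(\theta-\theta^\star)^T\phi(\pi')\ge\tfrac12\bar r^2-\tfrac12(\Delta+\omega')^2\ge\tfrac12\bar r^2-\Delta^2-\omega^2.\tag{8}$$

We have $\mathbb EG=Mv+\bar r\phi(\pi')$ and $M\Delta\ge\Delta^2$. So (7) and (8) yield

$$(\theta-\theta^\star)^T\mathbb EG\ge\tfrac12\bar r^2-2M\omega-\omega^2.\tag{9}$$

*All rounds.* We now take unconditional expectations. Gaussian moment bounds give $\mathbb EM\le M_0=R^{O(1)}$ and $\mathbb E\|G\|^2\le\Gamma^2=(R/\omega)^{O(1)}$. Step 4 satisfies
$$\|\theta_{\rm new}-\theta^\star\|^2\le\|\theta-\theta^\star\|^2-2\lambda(\theta-\theta^\star)^TG+\lambda^2\|G\|^2.$$
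Sum over the rounds with $\lambda=(R/\Gamma)\sqrt{N/H}$ and use (9). The average of $\mathbb E\bar r^2$ over the rounds is at most
$$2R\Gamma\sqrt{N/H}+4M_0\omega+2\omega^2.$$

The error $Q_j(b_j;f)-Q_j(b_j;\theta)$ differs from $\bar r$ by at most $2R\tau\|u\|_1+\omega$. Its mean square is thus at most $2\mathbb E\bar r^2+8\omega^2$. Choosing first $\omega=\varepsilon/R^{O(1)}$ and then $H=(R/\varepsilon)^{O(1)}$ makes the average of these mean squares at most $\varepsilon/2$.

In each round $j$ is uniform among the unused indices. So this bounds the mean square error of the output on the programs not used before its round. Fewer than $H$ programs remain. On each of them the error is at most $(R/\varepsilon)^{O(1)}$ by (5). They contribute at most $\varepsilon/2$ when $\alpha'$ is large enough. □

## 7. APPLICATIONS

**Corollary 7.1 (unknown networks).** *Consider an unknown strongly connected digraph on $m+1$ given nodes, with uncapacitated arcs and integer costs in $[0,U]$. Let the net demands at $m$ nodes be drawn from a known distribution $N(\bar b,\sigma^2I)$, the last node balancing them. From minimum flow costs alone one can compute, with probability $1-\beta$, a network that gives the exact minimum cost of a fresh demand with probability $1-2\varepsilon$. The time and the number of observations are polynomial in $m$, $\log(U+1)$, $\|\bar b\|/\sigma$, $1/\varepsilon$ and $\ln(1/\beta)$.*

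*Proof.* Rescale so that $\sigma=1$. Adding the missing arcs at cost $mU$ changes no optimal value. Apply Theorem 5.1 to the complete digraph and the box $[0,mU]^n$. The matrix is totally unimodular, so Proposition 2.1 gives (A3). □

**Corollary 7.2 (optimal transport).** *Let an unknown $d\times d$ cost matrix have integer entries in $[0,U]$. Suppose that we observe optimal transport costs between independent, uniformly random probability vectors. With probability $1-\beta$ one can compute a cost matrix that gives the exact optimal cost of a fresh pair with probability $1-2\varepsilon$. The time and the number of observations are polynomial in $d$, $\log(U+1)$, $1/\varepsilon$ and $\ln(1/\beta)$.*

*Proof.* Multiply each pair of marginals, and its value, by an independent Gamma variable $t$ of shape $2d-1$. Delete the last, redundant, constraint. The right-hand side then has a density proportional to $\exp(-t)$ on the feasible cone, where $t$ is the sum of its first $d$ coordinates. Thus $a_i^Ts=1$ for every column, and $|T_i|\le1+t$. So (A3) holds with $\Lambda=8d$, and Theorem 5.1 applies. □

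**Corollary 7.3 (polytopes).** *Let $P\subset\mathbb R^m$ be a polytope whose facet normals are among $n$ given unit vectors. Suppose that $P$ contains the unit ball and lies in the concentric ball of known integer radius $R$. Let its support function $h_P$ be observed at standard Gaussian vectors, with independent centered errors of fourth moment at most one. With probability $1-\beta$ one can compute a polytope $\hat P\subseteq P$, with normals among the given vectors, such that $\mathbb E[h_P(g)-h_{\hat P}(g)]\le\varepsilon$ for a standard Gaussian $g$. The time and the number of observations are polynomial in $m$, $n$, $R$, $1/\varepsilon$ and $\ln(1/\beta)$.*

*Proof.* Let the given vectors be the columns of $A$, and put $c_i^\star=h_P(a_i)\in[1,R]$. By duality $h_P(b)=Q(b;c^\star)$ in standard form. For $q\in[1,R]^n$ we have
$$\|x(q)\|_1\le Q(b;q)\le R\,Q(b;c^\star)\le R^2\|b\|.$$
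So Proposition 2.1 applies with $\kappa=R^2$ and $\rho=0$, and Theorem 6.1 applies with $V=O(R^2\sqrt m)$. Take $\hat P=\{\pi\mid A^T\pi\le\hat c\}$. □

We have not tried to optimize the degrees of these polynomials. We also do not know whether Theorem 5.1 holds when the densities are unknown and the cost vector is arbitrary as well.
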